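# A SHORT CONVERGENCE PROOF FOR ITERATIVE RANKING-AND-SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof that the nested partitions method with Rinott's two-stage procedure converges with probability one to the unique optimum of a finite problem. As in the original analysis, the region estimates are taken to be independent and normal, the region containing the optimum has the best mean by at least the indifference zone, and the nominal probability of correct selection is at least one half. The proof follows a single score, which rises with every correct selection and falls with every incorrect one. It uses no Markov chain theory, and it shows that the error probability decays geometrically in the number of iterations.

## 1 INTRODUCTION

When a finite optimization problem is too large for every alternative to be simulated, a search method must rely on a sequence of partial, noisy comparisons. It will then keep making mistakes, so its current position need not converge. One remedy is to report the solution visited most often (Andradóttir 1995). The *nested partitions* (NP) method (Shi and Ólafsson 2000) uses this rule while searching a tree of subsets of the feasible region. Ólafsson (1999) proposed making each of its moves with the *ranking-and-selection* procedure of Rinott (1978), and the resulting algorithm is studied further by Ólafsson and Gopinath (2000) and Ólafsson (2004).

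The main result of Ólafsson (1999), Theorem 2 of that paper, is that this algorithm converges with probability one under normality and indifference-zone assumptions, provided the nominal selection probability satisfies $P^*\ge 1/2$. The proof shows that the search is an irreducible Markov chain and uses the ergodic theorem to pass from visit counts to stationary probabilities. It then appeals to reversibility and compares two stationary probabilities by multiplying balance equations along a path.

Here we work with the visit counts themselves. Take the lead of the optimum over all other solutions combined, and subtract twice the current distance to the optimum. This score changes like the fortune of a gambler who stakes one or two units on each selection being correct. If the odds are favorable, the lead eventually stays positive. No irreducibility assumption is needed. We also treat the endpoint $P^*=1/2$ completely, where the original proof ends in a weak inequality that leaves a tie open.

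The closest idea known to us is due to Feige et al. (1994), who analyze noisy binary search with backtracking by applying a Chernoff bound to the distance from the target. Xu (2026) gives a recent use of that method, and Ólafsson (1999) uses the same distance to bound a hitting time. What we add is the combination of the distance with the visit counts.

Section 2 describes the algorithm, Section 3 gives the proof and discusses its assumptions, and Section 4 is a summary.

## 2 ALGORITHM DESCRIPTION

The problem is to minimize $f(\theta)=E[L(\theta)]$ over a finite set $\Theta$ with at least two points, where $L(\theta)$ is the output of a simulation run. The minimizer $\theta_{opt}$ is assumed to be unique, and we write $\sigma_{opt}=\{\theta_{opt}\}$.

### 2.1 The NP Method

A fixed scheme splits $\Theta$ into between two and $M$ nonempty subregions, and splits these in the same way until only singletons remain. The regions form a tree $\Sigma$ with root $\Theta$. Its leaves are the singletons, and $\Sigma_0$ denotes the set of leaves.

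The search starts at $\sigma(0)=\Theta$. In iteration $k$ it selects one of the following *candidates*, which partition $\Theta$:

- the subregions of $\sigma(k)$, or $\sigma(k)$ itself if it is a singleton;
- the surrounding region $\Theta\setminus\sigma(k)$, unless this is empty.

If the surrounding region is selected, then $\sigma(k+1)$ is the parent of $\sigma(k)$. Otherwise $\sigma(k+1)$ is the selected candidate.

**Definition 1** *The* correct *candidate is the one containing $\theta_{opt}$. A selection is* correct *if it picks this candidate.*

**Definition 2** *Let $\mathcal N_k(\sigma)$ be the number of times $t\in\{0,\dots,k\}$ with $\sigma(t)=\sigma$. The* estimated optimum *$\hat\sigma_{opt}(k)$ is a singleton that maximizes $\mathcal N_k$ over $\Sigma_0$.*

### 2.2 Two-Stage Sampling

An observation of a candidate is obtained by drawing $N$ points from it uniformly, simulating each draw, and recording the smallest output. Let $X_{ij}$ be the $i$-th observation of candidate $j$ in the current iteration.

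Fix a first-stage size $n_0\ge2$, an indifference zone $\epsilon>0$ and a probability $P^*<1$. Let $\Phi$ be the standard normal distribution function, and let $Y_1,Y_2,\dots$ be independent, each distributed as $\chi^2_{n_0-1}/(n_0-1)$. For a comparison of $m$ candidates, Rinott's constant $h$ satisfies

$$
E\left[\prod_{j=2}^{m}\Phi\left(\frac{h}{\sqrt{1/Y_1+1/Y_j}}\right)\right]\ge P^*. \tag{1}
$$

The constant that gives equality for $m=M+1$ serves in every iteration, as does any larger one.

#### 2.2.1 Algorithm NP/Rinott

**Step 1.** Take $n_0$ observations of each candidate $j$ and compute their sample variance $S_j^2$.

**Step 2.** Continue sampling until candidate $j$ has

$$
N_j=\max\left\{n_0+1,\ \left\lceil h^2S_j^2/\epsilon^2\right\rceil\right\} \tag{2}
$$

observations, and let $\bar X_j$ be their mean.

**Step 3.** Select a candidate with the smallest $\bar X_j$, breaking ties arbitrarily. Move as in Section 2.1, update the counts, and return to Step 1.

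## 3 CONVERGENCE ANALYSIS

Our first theorem applies to any way of making the selections. Let $D(\sigma)$ be the number of edges between $\sigma$ and $\sigma_{opt}$ in the tree, and let $d=D(\Theta)$. Define the *lead* of the optimum by

$$
\Lambda_k=\mathcal N_k(\sigma_{opt})-\sum_{\eta\in\Sigma_0\setminus\{\sigma_{opt}\}}\mathcal N_k(\eta),\qquad \Lambda_{-1}=0 .
$$

Whenever $\Lambda_k>0$ we have $\hat\sigma_{opt}(k)=\sigma_{opt}$.

**Theorem 1** *Let $1/2<p<1$, and suppose that each selection, conditional on the past, is correct with probability at least $p$. Put $r=((1-p)/p)^{1/3}$ and $\rho=p(r+r^2)$. Then $\rho<1$ and*

$$
P[\Lambda_k\le0]\le r^{-2d}\rho^{k+1},\qquad k\ge0. \tag{3}
$$

*Consequently, with probability one, $\hat\sigma_{opt}(k)=\sigma_{opt}$ for all large $k$.*

**Proof:** Consider the score

$$
Z_k=\Lambda_{k-1}-2D(\sigma(k)),\qquad Z_0=-2d .
$$

Different candidates lead to different moves. The correct one leads one edge toward $\sigma_{opt}$, or keeps the search there if it has already arrived. Any other move along an edge leads away from $\sigma_{opt}$. The possible increments are therefore those of Table 1.

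Table 1: One iteration, with $\Delta D=D(\sigma(k+1))-D(\sigma(k))$.

| $\sigma(k)$ | $\Lambda_k-\Lambda_{k-1}$ | $\Delta D$ (correct, incorrect) | $Z_{k+1}-Z_k$ (correct, incorrect) |
|---|:-:|:-:|:-:|
| $\sigma_{opt}$ | $+1$ | $0,\ +1$ | $+1,\ -1$ |
| another singleton | $-1$ | $-1,\ 0$ | $+1,\ -1$ |
| not a singleton | $0$ | $-1,\ +1$ | $+2,\ -2$ |

Thus the score gains $b$ on a correct selection and loses $b$ otherwise, where $b\in\{1,2\}$ is determined by $\sigma(k)$. Since $0<r<1$ and $1-p=pr^3$, both values of $b$ give

$$
E\left[r^{Z_{k+1}-Z_k}\mid\text{past}\right]\le pr^b+(1-p)r^{-b}=p\,(r^b+r^{3-b})=\rho .
$$

Also $1=p(1+r^3)$, so $1-\rho=p(1-r)(1-r^2)>0$. Now $Z_{k+1}\le\Lambda_k$, and hence

$$
P[\Lambda_k\le0]\le P[Z_{k+1}\le0]\le E\left[r^{Z_{k+1}}\right]\le r^{-2d}\rho^{k+1}.
$$

These bounds are summable, so by the Borel–Cantelli lemma, with probability one $\Lambda_k\le0$ for only finitely many $k$. □

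To apply this to Algorithm NP/Rinott we need the two hypotheses under which Rinott's procedure is valid.

**Assumption 1** *In each iteration, conditional on the past, the observations $X_{ij}$ are independent. Each $X_{ij}$ is normal, with mean $\mu_j$ and variance $v_j^2$ that depend only on the region being sampled.*

**Assumption 2** *In each iteration, the mean of the correct candidate is at least $\epsilon$ below the mean of every other candidate.*

These correspond to Assumptions 2 and 3 of Ólafsson (1999). The latter is written there as

$$
\epsilon\le f(\theta)-f(\theta_{opt})\quad\text{for all }\theta\ne\theta_{opt}, \tag{4}
$$

and the performance of a region is defined as the minimum of $f$ over it. When $\mu_j$ is this performance, (4) gives our Assumption 2. This link between the means and $f$ is implicit in the original paper, whose proof uses it when it invokes Rinott's guarantee. We show below that it cannot be omitted. Assumption 1 of that paper, which serves to give irreducibility, is not needed.

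We can now prove the main theorem.

**Theorem 2** *If Assumptions 1 and 2 hold and $P^*\ge1/2$, then Algorithm NP/Rinott satisfies*

$$
\lim_{k\to\infty}\hat\sigma_{opt}(k)=\sigma_{opt}\quad\text{with probability one,}
$$

*and $P[\hat\sigma_{opt}(k)\ne\sigma_{opt}]$ decays at least geometrically in $k$.*

**Proof:** Rinott (1978, Proposition 1) shows that, for independent normal populations whose best mean is better than the others by at least $\epsilon$, Steps 1–3 select the best with probability at least $P^*$. For $P^*>1/2$, Theorem 1 with $p=P^*$ therefore finishes the proof.

To include $P^*=1/2$, we repeat Rinott's short derivation and observe that his inequality is strict. Condition on the past, and label the correct candidate $1$. Write $X_{ij}=\mu_j+v_jG_{ij}$ with independent standard normal $G_{ij}$. Then $S_j^2=v_j^2Y_j$, where the first-stage sample variances $Y_j$ of the $G_{ij}$ are distributed as in (1).

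A normal sample mean is independent of the sample variance. Hence, given $Y=(Y_1,\dots,Y_m)$, the $\bar X_j$ are independent and normal with means $\mu_j$ and variances $v_j^2/N_j$. Given also $\bar X_1$, the events $\{\bar X_1<\bar X_j\}$ are independent, and their probabilities are nonincreasing in $\bar X_1$. Chebyshev's inequality for similarly ordered functions and Assumption 2 now give

$$
P[\text{correct}\mid Y]\ \ge\ \prod_{j=2}^mP[\bar X_1<\bar X_j\mid Y]\ \ge\ \prod_{j=2}^m\Phi(\epsilon/\tau_j), \tag{5}
$$

where $\tau_j^2=v_1^2/N_1+v_j^2/N_j$ and $\epsilon/0=\infty$.

The quantity $h^2v_j^2Y_j/\epsilon^2$ is either zero or continuously distributed, so by (2) the positive integer $N_j$ almost surely exceeds it strictly. This gives $h^2\tau_j^2<\epsilon^2(1/Y_1+1/Y_j)$. The last product in (5) thus strictly exceeds the product in (1), and its expectation exceeds $P^*\ge 1/2$. That expectation depends only on $\sigma(k)$. Since $\Sigma$ is finite, Theorem 1 applies with some $p>1/2$. □

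Two examples explain the form of these statements. First, Theorem 1 fails for $p=1/2$, so the endpoint does need an argument beyond the bound $P[\text{correct}]\ge P^*$. Suppose $\Theta$ has two points and every selection is a fair coin toss. The lead, observed at successive returns to the root, is then a nondegenerate symmetric random walk. It changes sign infinitely often, and the estimate does not converge.

Second, normality and (4) do not suffice if the means are unrelated to $f$. Take $\Theta=\{\theta_1,\theta_2\}$, $N=2$ and $\epsilon=1$, with independent simulation runs. Let $W$ satisfy $P[W>w]=\sqrt{1-\Phi(w)}$. The minimum of two independent copies of $W$ is standard normal, so $c=E[W]>0$. Let $L(\theta_1)$ be distributed as $W$ and $L(\theta_2)$ as $(1+2/c)W-1$. Then $f(\theta_1)=c$ and $f(\theta_2)=c+1$, so (4) holds. However, the observations of the two singletons are normal with means $0$ and $-1$. Assumption 2 holds with $\theta_2$ in the role of the optimum, and our proof shows that the algorithm converges to this inferior point.

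## 4 SUMMARY

For independent normal observations whose means satisfy the indifference-zone condition, we have proved that Algorithm NP/Rinott converges for every $P^*\ge1/2$. The argument rests on one score and one bound on its exponential moment. It shows in addition that the optimum is eventually visited more often than all other singletons together.

Exact normality is an idealization for minima of simulated values, but Theorem 1 does not use it. That theorem covers any selection procedure, including one that adapts to earlier iterations, whose conditional probability of a correct selection stays above a constant greater than one half.
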